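# Fast Rates and Exact Optimality in Confounded Bandit Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin and Russo bound the simple regret of deconfounded Thompson sampling by roughly $\sqrt{kV}$ for any context order and any delay, where $V$ is the posterior variance that full observation would leave. We give a sampling rule whose regret is at most linear in $V$. We also find the exact leading constant of the best regret attainable by any algorithm, for every piecewise stationary context pattern and every delay. The new rule attains this constant under day-of-week effects, where Thompson sampling can miss it by an arbitrarily large factor. It remains asymptotically optimal in stationary problems.

## 1 Introduction

A weeklong experiment can use Monday's results to decide what to measure on Tuesday. But Monday reveals only part of an arm's weekly performance, and an arm neglected on Tuesday will never be measured on a Tuesday again. How far should the experimenter depart from a uniform randomized controlled trial (RCT)?

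Qin and Russo [2022] study this question in a Bayesian linear model and propose deconfounded Thompson sampling (DTS). Their Proposition 1 states that, for every context sequence and delay,
$$
\mathbb E[\Delta_T]\le \sqrt{2\iota\, k\,\mathbb H(I^*\mid H_T^+)\,V}. \tag{1}
$$
Here $\Delta_T$ is the simple regret, the entropy term is at most $\log k$, and $\iota$ grows logarithmically with the dimension and the horizon. Typically $V$ is of order $1/T$. Their Proposition 3 is a sharp optimality result, but it requires i.i.d. contexts and no delay. These results leave open how small the regret can be made in nonstationary problems, and by what allocation.

### 1.1 Our contributions

First, Section 4 introduces *deconfounded Neyman sampling* (DNS). It samples each arm roughly in proportion to the square root of the posterior density that the arm ties for best.

Second, Section 5 replaces the $\sqrt V$ in (1) by $V$ and removes the logarithms of dimension and horizon. The bound holds for every horizon, context sequence and delay.

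Third, Section 6 shows that the optimal regret is $(C^*+o(1))/T$, where $C^*$ is the value of a multistage convex program. This is our main result. For a class of patterns that includes day-of-week effects, we solve the program and show that DNS attains $C^*$ without knowing the pattern. DNS also retains the guarantee of Qin and Russo's Proposition 3.

Fourth, Section 7 returns to DTS. Its regret is linear in $V$ up to logarithms, but it can exceed that of DNS, and even that of an RCT, by an arbitrarily large factor.

## 2 Related literature

**Nonstationary experiments.** A revision of the source paper [Qin and Russo, 2023] allows correlated arms and also bounds within-experiment regret, which we do not study. Its post-experiment bound remains $\tilde O(\sqrt{kV})$. Abbasi-Yadkori et al. [2018] and Maynard-Zhang et al. [2026] study nonstationary best-arm identification under frequentist criteria. Che and Namkoong [2023] optimize Bayesian simple regret in batched experiments through a Gaussian approximation.

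**Fast Bayesian rates.** The closest work on rates is Komiyama et al. [2021]. For stationary Bernoulli arms, they show that Bayesian simple regret has order $1/T$ and is governed by the prior density of ties, a quantity that already appears in Lai [1987]. Their upper and lower bounds differ by a factor of 4.8. Kato [2025] reports matching constants for stationary problems, and we claim no novelty for that special case. There, a short pilot finds the two arms that matter. In our setting, much of the budget must be spent before those arms can be identified.

**Borrowed ideas.** Square-root allocation goes back to Neyman [1934]. Bounding a posterior variance by inverse propensity weighting is the idea of Qin and Russo [2022]; we apply it under a different measure. The plug-in proportions in DNS are those of Glynn and Juneja [2004], and we combine them with forced exploration as Garivier and Kaufmann [2016] do.

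## 3 Problem formulation

There are $k\ge2$ arms. The parameter $\theta=(\theta^{(1)},\dots,\theta^{(k)})\in\mathbb R^{kd}$ has prior $N(\bar\theta,\Sigma)$ with $\Sigma\succ0$, and $\Sigma_i$ is the covariance of $\theta^{(i)}$. The population mean of arm $i$ is $\mu_i=\langle\theta^{(i)},X_{\rm pop}\rangle$ for a known $X_{\rm pop}\ne0$. The best arm is $I^*=\arg\max_i\mu_i$.

Arms may be correlated. In the *independent case*, which is the setting of (1), they are independent with a common covariance, and we write $s^2=\operatorname{Var}(\mu_i)$.

**Sequential learning.** The contexts $X_1,\dots,X_T$ are fixed. If they are random and exogenous, we condition on them. Playing $I_t$ yields $R_t=\langle\theta^{(I_t)},X_t\rangle+W_t$, with independent noise $W_t\sim N(0,\sigma^2)$ and $\sigma>0$.

Rewards arrive after $L\ge1$ periods. Thus $I_t$ is drawn with probabilities $\psi_{t,i}$ determined by $H_t=(I_{1:t-1},R_{1:t-L})$. Let $H_n^+=(I_{1:n},R_{1:n})$ and
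$$
A_{n,i}=\sum_{t\le n}\mathbf 1\{I_t=i\}X_tX_t^\top .
$$
Given $H_n^+$, the posterior is Gaussian with precision $\Sigma^{-1}+\sigma^{-2}\operatorname{diag}(A_{n,1},\dots,A_{n,k})$. The posterior given $H_t$ equals the one given $H_{t-L}^+$. We write $\mathbb P_\theta$ for the law of the experiment given $\theta$.

**Performance measures.** The selected arm $\hat I$ maximizes $\mathbb E[\mu_i\mid H_T^+]$, and $\Delta_T=\mu_{I^*}-\mu_{\hat I}$. The full-observation variance and the signal-to-noise ratio are
$$
V=\max_i X_{\rm pop}^\top\Big(\Sigma_i^{-1}+\sigma^{-2}\sum_{t\le T}X_tX_t^\top\Big)^{-1}X_{\rm pop},
\qquad \rho=\max_{t,i}\frac{X_t^\top\Sigma_iX_t}{\sigma^2}.
$$

## 4 Deconfounded Neyman sampling

Suppose $\mu\sim N(m,S)$ with $S\succ0$, and let $f_{ij}$ be the density of $\mu_i-\mu_j$. Define the *tie densities*
$$
q_{ij}(m,S)=f_{ij}(0)\,\mathbb P(\mu_i>\mu_l\ \text{for all } l\ne i,j\mid\mu_i=\mu_j),\qquad q_i=\sum_{j\ne i}q_{ij}.
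$$
For independent arms these are one-dimensional integrals. We write $q^0$ for their values under the prior and $q^t$ for their values given $H_t$. Set
$$
\kappa=\Big(\sum_i\sqrt{q_i^0}\Big)^2 .
$$

The motivation for DNS is as follows. A small final variance $v$ on arm $i$ costs about $q_iv/2$ in regret. If arm $i$ receives a share $\psi_i$ of today's traffic, today's contribution to that variance is proportional to $1/\psi_i$. Minimizing $\sum_iq_i/\psi_i$ gives $\psi_i\propto\sqrt{q_i}$.

DNS adds two vanishing corrections to this rule. If $m$ has a unique largest coordinate $b$, let $p^*(m)$ be the probability vector maximizing $\min_{j\ne b}(m_b-m_j)^2/(p_b^{-1}+p_j^{-1})$. This maximizer is unique, positive and continuous in $m$ [Garivier and Kaufmann, 2016]. For other $m$, let $p^*(m)$ be uniform. With $\hat p_t=p^*(\mathbb E[\mu\mid H_t])$ and $\epsilon_t=t^{-1/4}/3$, DNS uses
$$
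\psi_{t,i}=\frac{\epsilon_t}{k}+(1-\epsilon_t)\,\frac{\sqrt{q_i^t}+\epsilon_t\sqrt\kappa\,\hat p_{t,i}}{\sum_j\sqrt{q_j^t}+\epsilon_t\sqrt\kappa}. \tag{2}
$$
The plug-in term takes over only when ties have become very unlikely. The rule uses neither the horizon nor the current or future contexts.

## 5 Result 1: a fast rate under delay and confounding

### 5.1 Performance guarantee

**Proposition 1.** *For every horizon, context sequence and delay, DNS satisfies*
$$
\mathbb E[\Delta_T]\le4(1+\rho)\,\kappa\,V .
$$
*In the independent case, the factor 4 can be replaced by 2.*

**Corollary 1.** *In the independent case, DNS satisfies*
$$
\mathbb E[\Delta_T]\le\sqrt{2\log k}\,\min\Big\{s,\ \frac{2(1+\rho)kV}{s}\Big\}\le2\sqrt{(1+\rho)\,kV\log k}.
$$

The proof of (1) works with $\sigma=1$ and $\|X_t\|\le1$, and then $\iota\ge2(1+\rho)$. So even the last expression is at most (1) with the entropy replaced by $\log k$.

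Keeping the entropy does not close the gap in rates. Even under full observation, the two best posterior means lie within $\sqrt V$ of each other with probability of order $\sqrt V$. For a fixed prior, the right side of (1) is therefore at least of order $V^{3/4}$.

Section 6 shows that when the delay is as long as the experiment, no algorithm has regret below $(\frac12-o(1))\kappa V$. The product $\kappa V$ is thus the right complexity for every prior.

### 5.2 Proof outline

Define finite measures that condition the prior on a tie for first place:
$$
\nu_{ij}(\cdot)=f_{ij}(0)\,\mathbb P(\theta\in\cdot,\ \mu_i>\mu_l\ \text{for all } l\neq i,j\mid\mu_i=\mu_j),\qquad \nu_i=\sum_{j\ne i}\nu_{ij}.
$$
Let $\mathbb Q_{ij}=\nu_{ij}(d\theta)\,\mathbb P_\theta$ and $\mathbb Q_i=\sum_{j\neq i}\mathbb Q_{ij}$. We write $\mathbb Q[Y]$ for the integral of $Y$.

Gaussian integration by parts bounds the regret by the integrals of the final posterior variances under these measures. Inverse propensity weighting then reduces the problem to controlling $\mathbb Q_i[1/\psi_{t,i}]$. The square root in (2) gives the stronger estimate $\mathbb Q_i[\psi_{t,i}^{-2}]\le4\kappa$, which we also need in order to take limits in the next section. Appendix A has the details.

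## 6 Result 2: exact asymptotic optimality

### 6.1 Preliminaries: assumptions and notation

We fix $k,d,\sigma,X_{\rm pop}$ and the prior, and let $T\to\infty$. The contexts and the delay may depend on $T$.

**Assumption 1.** *The delay satisfies $L/T\to\bar L\in[0,1]$. There are compactly supported laws $P_u$, $u\in(0,1]$, that are constant on each interval $(a,b]$ of a finite partition, such that:*

1. *Each $X_t$ lies in the support of $P_{t/T}$.*
2. *If $(u,v]$ lies within one piece, the empirical law of $(X_t:uT<t\le vT)$ converges weakly to $P_v$.*
3. *The matrix $M=\int_0^1\int xx^\top P_u(dx)\,du$ is positive definite.*

This covers day-of-week effects and, almost surely, bounded i.i.d. contexts of full rank.

Let $\mathcal L_u$ be the span of the supports of $P_v$ for $0<v\le u-\bar L$. These are the directions on which feedback has arrived by time $uT$. Refine the partition into finitely many *phases* $r$, of lengths $\lambda_r$, on which $P_u=P_r$ and $\mathcal L_u=\mathcal L_r$ are both constant. Let $\Pi_r$ project every block of $\theta$ onto $\mathcal L_r$. A phase is *resolved* if $X_{\rm pop}\in\mathcal L_r$, and *open* otherwise.

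A *design* consists of measurable probability vectors $p_r(\theta,x)$ that depend on $\theta$ only through $\Pi_r\theta$. Put $F(A)=X_{\rm pop}^\top A^{-1}X_{\rm pop}$ and
$$
M_i^p(\theta)=\sum_r\lambda_r\int p_{r,i}(\theta,x)\,xx^\top P_r(dx),\qquad
J(p)=\frac{\sigma^2}{2}\sum_i\int F\big(M_i^p(\theta)\big)\,\nu_i(d\theta).
$$
Let $C^*\in(0,\infty)$ be the infimum of the convex function $J$ over designs bounded away from zero.

### 6.2 Main result: the optimal constant

**Proposition 2.** *Under Assumption 1,*
$$
\lim_{T\to\infty}T\cdot\inf\mathbb E[\Delta_T]=C^* .
$$
*The infimum is over all adaptive algorithms, including those that know $T$, $L$ and the whole context sequence in advance.*

To describe the behavior of DNS, we define the *Neyman design* $p^\circ$ and numbers $\kappa_r$.

- In an open phase, the law of $\mu$ given $\Pi_r\theta$ is a nondegenerate Gaussian. Call its tie densities $\bar q_{r,i}(\theta)$. Set $p^\circ_{r,i}\propto\sqrt{\bar q_{r,i}}$ and $\kappa_r=\mathbb E\big(\sum_i\sqrt{\bar q_{r,i}}\big)^2$.
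- In a resolved phase, $p_r^\circ$ gives probability $1/2$ to each of the two best arms, and $\kappa_r=2\sum_iq_i^0$.

Let $h=M^{-1}X_{\rm pop}$ and $w_r=\lambda_r\int\langle h,x\rangle^2P_r(dx)$.

Group the open phases into *stages* by their value of $\mathcal L_r$, and let all resolved phases form one further stage. The pattern is *separated* if the spans of the contexts arriving in different stages are linearly independent.

**Proposition 3.** *Under Assumption 1, DNS satisfies*
$$
\lim_{T\to\infty}T\,\mathbb E[\Delta_T]=J(p^\circ)\le\frac{\sigma^2}{2}\sum_rw_r\kappa_r .
$$
*If the pattern is separated, both sides equal $C^*$.*

Here are three separated patterns.

1. *Day-of-week effects.* Take $X_t=e_{\lceil7t/T\rceil}$ with equal population weights. Let the delay be $o(T)$ or a whole number of days. Then $C^*=\frac{\sigma^2}{14}\sum_{r=1}^7\kappa_r$.
2. *Any pattern with $\bar L=1$.* The optimal regret is $(\frac12+o(1))\kappa V$.
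3. *Any pattern with $\bar L=0$ whose first law has full rank.* The optimal regret is $(1+o(1))V\sum_iq_i^0$.

By Lemma 6 below, the constant of a uniform RCT is obtained by replacing each $\kappa_r$ with $k\sum_iq_i^0$. By Cauchy–Schwarz, this is at least $\kappa_r$. So DNS is asymptotically no worse than an RCT on any pattern.

### 6.3 Optimality with a stopping rule

Consider now the setting of Qin and Russo's Proposition 3: the independent case, $L=1$, and bounded i.i.d. contexts with $M=\mathbb E[X_1X_1^\top]\succ0$. Each period costs $c$.

Their stopping time $\tau$ is the first $t$ at which the leading arm's posterior z-score against every other arm is at least $\gamma_t+\sqrt{\gamma_t}$, where $\gamma_t=\sqrt{2\log(t^3/c)}$. The leading arm is then selected. Define
$$
\Gamma_\theta^{-1}=\max_p\min_{j\ne I^*}\frac{(\mu_{I^*}-\mu_j)^2}{2\sigma^2F(M)\,(p_{I^*}^{-1}+p_j^{-1})}.
$$

**Proposition 4.** *In this setting, for every $\theta$ with distinct population means, DNS satisfies*
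$$
\mathbb E_\theta[c\tau+\Delta_\tau]\le(\Gamma_\theta+o(1))\,c\log(1/c)\qquad\text{as }c\to0.
$$

This matches the guarantee for DTS, which Qin and Russo show cannot be improved.

### 6.4 Proof outline

For the lower bound in Appendix B, we condition on the history just before the contexts come to span $X_{\rm pop}$. The decisions already committed put a floor under the final variance of each difference $\mu_i-\mu_j$. A martingale argument turns this floor into regret, and averaging the algorithm's decisions produces a design.

For the upper bounds in Appendix C, we show that $\Pi_r\theta$ is learned within a negligible fraction of phase $r$. We then apply a central limit theorem under $\mathbb Q_{ij}$. Appendix D proves Proposition 4.

## 7 Comparison with deconfounded Thompson sampling

Let $\alpha_{t,i}=\mathbb P(I^*=i\mid H_t)$. DTS draws from $\alpha_t$ until it has two distinct arms, and plays the first with probability $\beta_t$. Hence
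$$
\beta_t\alpha_{t,i}\le\psi_{t,i}=\alpha_{t,i}\Big[\beta_t+(1-\beta_t)\sum_{j\ne i}\frac{\alpha_{t,j}}{1-\alpha_{t,j}}\Big]\le\frac{\alpha_{t,i}}{1-\max_j\alpha_{t,j}}. \tag{3}
$$

**Proposition 5.** *There are absolute constants $C_0,c_0>0$ such that the following hold.*

*(a) In the independent case, for every context sequence and delay, DTS with $\beta_t\ge1/2$ satisfies*
$$
\mathbb E[\Delta_T]\le C_0(1+\rho)\,\frac{k^2V}{s}\,\log^2\frac{es^2}{V}.
$$

*(b) Let $k=3$, $\sigma=L=1$, $T=2n$ and $X_{\rm pop}=(\frac12,\frac12)$. Let $X_t=e_1$ for $t\le n$ and $X_t=e_2$ afterwards. Let the $\theta^{(i)}$ be i.i.d. $N(0,\operatorname{diag}(4,4\eta^2))$ with $0<\eta\le1$. If the tuning of $\beta_t$ is bounded away from zero and does not depend on $T$, then DTS satisfies*
$$
\liminf_{T\to\infty}T\,\mathbb E[\Delta_T]\ge c_0/\eta .
$$
*Under DNS and under a uniform RCT, the limit is at most 3.*

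Part (a) improves the dependence of (1) on $V$ for the same algorithm, at the cost of a higher power of $k$. Part (b) shows that its logarithmic factor cannot be removed altogether. On the first day, DTS gives too little traffic to a trailing arm that may still recover. The proof is in Appendix E.

## 8 Conclusions and extensions

Tie densities determine the optimal regret under nonstationary contexts and delay, and their square roots give the optimal allocation for separated patterns.

Two limitations remain. For patterns that are not separated, the algorithm that attains $C^*$ uses the pattern, and we do not claim that DNS is optimal. Also, the exact constants require a fixed dimension. Latent-confounder models with $d=T$ are covered only by the finite-time bounds.

## References

Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek and M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*, 2018.

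E. Che and H. Namkoong. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

M. Kato. Minimax and Bayes optimal best-arm identification. Preprint, 2025.

J. Komiyama, K. Ariu, M. Kato and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

L. Maynard-Zhang, Z. Xiong, K. Jamieson and M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

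C. Qin and D. Russo. Adaptivity and confounding in multi-armed bandit experiments. arXiv:2202.09036, March 2022.

C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. Revised version of arXiv:2202.09036, 2023.

## A Proof of Proposition 1

In the appendices, $c$ and $C$ are positive constants that do not depend on $T$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write
$$
s_i^2=\operatorname{Var}(\mu_i\mid H_T^+),\qquad s_{ij}^2=\operatorname{Var}(\mu_i-\mu_j\mid H_T^+).
$$

### A.1 Properties of tie densities

**Lemma 1.** *Let $\mu\sim N(m,S)$, $\alpha_i=\mathbb P(I^*=i)$ and $G(m,S)=\mathbb E\max_i\mu_i$. Then $\partial\alpha_i/\partial m_i=q_i$, and*
$$
\mathbb E[(\mu_l-m_l)\mathbf 1\{I^*=i\}]=\sum_{j\ne i}q_{ij}(S_{li}-S_{lj}), \tag{4}
$$
$$
G(m,S)-\max_im_i\le\mathbb E[\mu_{I^*}-m_{I^*}]=\sum_{i<j}q_{ij}\operatorname{Var}(\mu_i-\mu_j). \tag{5}
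$$
*Moreover, $q_{ij}$ is Lipschitz on each set $\mathbb R^k\times\{cI\preceq S\preceq CI\}$.*

*Proof.* The probability $\alpha_i$ is the joint distribution function of the centered differences $(\mu_j-\mu_i)_{j\ne i}$, evaluated at $(m_i-m_j)_{j\neq i}$. Hence $\partial\alpha_i/\partial m_j=-q_{ij}$ for $j\neq i$, and $\partial\alpha_i/\partial m_i=q_i$.

Differentiating the Gaussian density instead gives Stein's identity, $\mathbb E[(\mu-m)\mathbf 1\{I^*=i\}]=S\nabla\alpha_i$. This is (4). Setting $l=i$ and summing gives the equality in (5). The inequality holds because $m_{I^*}\le\max_im_i$.

Finally, $q_{ij}$ is an integral of the density over the face $\{y_i=y_j>\max_{l\ne i,j}y_l\}$. On the stated set, the derivatives of the density in $(m,S)$ are bounded by $C'e^{-\|y-m\|^2/C'}$. The integral of this function over a hyperplane is bounded uniformly in $m$. ∎

**Lemma 2** (Change of measure). *Let $H$ be $H_t$ or $H_n^+$, and let $q_{ij}(H)$ be the tie density of the posterior. For every sampling rule and every nonnegative function $Y$ of $H$,*
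$$
\mathbb E[q_{ij}(H)\,Y]=\mathbb Q_{ij}[Y].
$$
*In particular, $\mathbb E[q_i^t]=q_i^0$.*

*Proof.* The measure $\nu_{ij}$ is the prior density times a fixed multiple of surface measure on $\{\theta:\mu_i=\mu_j>\max_{l\ne i,j}\mu_l\}$. Integrating the posterior density against that same multiple of surface measure gives $q_{ij}(H)$. By Bayes' rule, the posterior density times $\mathbb P(dH)$ equals the prior density times $\mathbb P_\theta(dH)$. Multiply by $Y$ and apply Tonelli's theorem. ∎

**Lemma 3** (Inverse propensities). *Under DNS, $\mathbb Q_i[\psi_{t,i}^{-2}]\le4\kappa$ for all $t$ and $i$.*

*Proof.* Let $Z=\sum_j\sqrt{q_j^t}$. By Cauchy–Schwarz and Lemma 2, $\mathbb EZ^2=\sum_{j,l}\mathbb E\sqrt{q_j^tq_l^t}\le\kappa$. By Lemma 2 and (2),
$$
\mathbb Q_i[\psi_{t,i}^{-2}]=\mathbb E[q_i^t\psi_{t,i}^{-2}]\le\frac{\mathbb E(Z+\epsilon_t\sqrt\kappa)^2}{(1-\epsilon_t)^2}\le\Big(\frac{1+\epsilon_t}{1-\epsilon_t}\Big)^2\kappa\le4\kappa. \qquad∎
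$$

### A.2 Completing the proof

By (5), Lemma 2 and the inequality $s_{ij}^2\le2s_i^2+2s_j^2$,
$$
\mathbb E[\Delta_T]\le\sum_{i<j}\mathbb Q_{ij}[s_{ij}^2]\le2\sum_i\mathbb Q_i[s_i^2]. \tag{6}
$$
In the independent case $s_{ij}^2=s_i^2+s_j^2$, so the factor 2 is not needed.

Fix $i$. If arm $i$ were observed in every period, the best linear predictor of $\mu_i$ would have weights
$$
a_t=\sigma^{-2}X_t^\top\Big(\Sigma_i^{-1}+\sigma^{-2}\sum_{n\le T}X_nX_n^\top\Big)^{-1}X_{\rm pop}.
$$
With $x_0=X_{\rm pop}-\sum_ta_tX_t$, its error variance is $\|x_0\|_{\Sigma_i}^2+\sigma^2\sum_ta_t^2\le V$.

The posterior covariance is that of a nonadaptive experiment with the realized arms. Hence
$$
s_i^2\le\Big\|X_{\rm pop}-\sum_tb_tX_t\Big\|_{\Sigma_i}^2+\sigma^2\sum_tb_t^2
$$
for all numbers $b_t$ that vanish when $I_t\ne i$. This holds path by path, so we may take $b_t=a_t\omega_t$ with $\omega_t=\mathbf 1\{I_t=i\}/\psi_{t,i}$. We obtain
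$$
s_i^2\le\Big\|x_0-\sum_ta_t(\omega_t-1)X_t\Big\|_{\Sigma_i}^2+\sigma^2\sum_ta_t^2\omega_t^2 . \tag{7}
$$

Under every $\mathbb P_\theta$, and hence under $\mathbb Q_i$, the weight $\omega_t$ has conditional mean 1 and conditional second moment $1/\psi_{t,i}$ given the past. The cross terms in (7) therefore integrate to zero, and
$$
\mathbb Q_i[s_i^2]\le q_i^0\|x_0\|_{\Sigma_i}^2+(1+\rho)\sigma^2\sum_ta_t^2\,\mathbb Q_i[\psi_{t,i}^{-1}]. \tag{8}
$$
The measure $\mathbb Q_i$ has mass $q_i^0$. Lemma 3 and Cauchy–Schwarz give $q_i^0\le\mathbb Q_i[\psi_{t,i}^{-1}]\le2\sqrt{q_i^0\kappa}$. Thus $\mathbb Q_i[s_i^2]\le2(1+\rho)V\sqrt{q_i^0\kappa}$. Summing over $i$ in (6) proves Proposition 1. ∎

*Proof of Corollary 1.* Apply (5) to the prior, with mean vector $m$:
$$
s^2\sum_iq_i^0=\mathbb E[\mu_{I^*}-m_{I^*}]\le\mathbb E\max_i(\mu_i-m_i)\le s\sqrt{2\log k}.
$$
Hence $\kappa\le k\sum_iq_i^0\le k\sqrt{2\log k}/s$. The same display bounds the regret of selecting with no data, which is at least $\mathbb E[\Delta_T]$. The last inequality of the corollary bounds a minimum by a geometric mean. ∎

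## B Proof of the Lower Bound in Proposition 2

Fix $\epsilon>0$. All error terms below are uniform over algorithms. We may therefore condition on the algorithm's random seed and take it to be deterministic.

**A floor on the final variance.** Let $u^*\in[0,1)$ be the largest $u$ for which the supports of $P_v$, $0<v\le u$, do not span $X_{\rm pop}$. Let $\mathcal L^*$ be their span at $u=u^*$, and put $n=\lfloor u^*T\rfloor$. The open phases are those with $u\le u^*+\bar L$.

Given $H_n^+$, we have $\mu\sim N(m,S)$ with $cI\preceq S\preceq CI$. The lower bound on $S$ holds because $X_1,\dots,X_n\in\mathcal L^*$, and $\mu$ remains nondegenerate even given the exact projections of all $\theta^{(i)}$ on $\mathcal L^*$.

The arms $I_t$ with $t\le n+L$ are determined by $H_n^+$. For each pair $i<j$, consider all sequences $\tilde I\in\{1,\dots,k\}^T$ that agree with these arms. Let $\tilde I^{ij}$ be one that minimizes
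$$
\frac{\sigma^2}{T}\Big[F(\tilde M_i+\epsilon M)+F(\tilde M_j+\epsilon M)\Big],\qquad \tilde M_l=\frac1T\sum_t\mathbf 1\{\tilde I_t=l\}X_tX_t^\top .
$$
Call the minimum $v_{ij}$. It is a function of $H_n^+$ and is $O(1/T)$.

For the analysis only, let $Y=\mu+\eta Z$, where $\eta=T^{-1/4}$ and $Z\sim N(0,I_k)$ is independent of everything else. For large $T$, the precision contributed by the prior and by $Y$ is at most $\sigma^{-2}\epsilon T\operatorname{diag}(M,\dots,M)$. Therefore, on every path,
$$
\operatorname{Var}(\mu_i-\mu_j\mid H_T^+,Y)\ge v_{ij}. \tag{9}
$$

**Reduction to pairs.** Given $(H_n^+,Y)$, we have $\mu\sim N(m',S')$ with $S'\preceq\eta^2I$. Given $H_n^+$ alone, $S'$ is known and $m'\sim N(m,S-S')$. Define the disjoint events
$$
\mathcal E_{ij}=\Big\{\min(m_i',m_j')>\max_{l\ne i,j}m_l'+\sqrt\eta\Big\}.
$$
Write $D=\mu_i-\mu_j$. Suppose $\mathcal E_{ij}$ holds and $\|\mu-m'\|_\infty\le\sqrt\eta/2$. Then $i$ and $j$ are the two best arms, so $\Delta_T\ge D^+-D\mathbf 1\{\hat I=i\}$.

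The norm condition fails with probability at most $2ke^{-1/(8\eta)}$, and the right side of the last inequality never exceeds $2\|\mu\|_\infty$. By Cauchy–Schwarz,
$$
\mathbb E[\Delta_T]\ge\sum_{i<j}\mathbb E\big[\mathbf 1_{\mathcal E_{ij}}\big(D^+-D\mathbf 1\{\hat I=i\}\big)\big]-o(1/T). \tag{10}
$$

**The regret of one pair.** Let $g(y,a)=\mathbb E(y+\sqrt a\,Z_1)^+$. Then $\partial_ag=\phi_a(y)/2$, where $\phi_a$ is the $N(0,a)$ density.

For $n\le t\le T$, let $\hat D_t$ and $\varsigma_t^2$ be the mean and variance of $D$ given $(H_t^+,Y)$. Given this information, $I_{t+1}$ and $\varsigma_{t+1}$ are known, and $\hat D_{t+1}\sim N(\hat D_t,\varsigma_t^2-\varsigma_{t+1}^2)$. So $g(\hat D_t,\varsigma_t^2-v_{ij})$, which is well defined by (9), is a martingale. Its final value is at least $\hat D_T^+\ge\hat D_T\mathbf 1\{\hat I=i\}$. It follows that
$$
\mathbb E\big[D^+-D\mathbf 1\{\hat I=i\}\mid H_n^+,Y\big]\ge g(\hat D_n,\varsigma_n^2)-g(\hat D_n,\varsigma_n^2-v_{ij})=\frac12\int_{\varsigma_n^2-v_{ij}}^{\varsigma_n^2}\phi_a(\hat D_n)\,da .
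$$
The limits of integration are functions of $H_n^+$ and lie in $[0,2\eta^2]$.

Given $H_n^+$, the density of $\hat D_n=m_i'-m_j'$ at $y$, restricted to $\mathcal E_{ij}$, equals $q_{ij}(m^y,S-S')$. Here $m^y$ is obtained from $m$ by subtracting $y^+$ from coordinate $i$, subtracting $y^-$ from coordinate $j$, and adding $\sqrt\eta$ to the others. By the Lipschitz property in Lemma 1, uniformly over $0<a\le2\eta^2$,
$$
\mathbb E[\mathbf 1_{\mathcal E_{ij}}\phi_a(\hat D_n)\mid H_n^+]=q_{ij}(m,S)+O(\sqrt\eta).
$$
Combining this with (10) and Lemma 2 gives
$$
\mathbb E[\Delta_T]\ge\frac12\sum_{i<j}\mathbb Q_{ij}[v_{ij}]-o(1/T). \tag{11}
$$

**Extracting a design.** For each $\theta$, let $\{i,j\}$ be its two best arms, with ties broken by index. Put
$$
\pi_{t,l}(\theta)=\mathbb P_\theta(\tilde I_t^{ij}=l),\qquad \bar M_l(\theta)=\frac1T\sum_t\pi_{t,l}(\theta)X_tX_t^\top .
$$
Since $F$ is convex, (11) and Jensen's inequality give
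$$
T\,\mathbb E[\Delta_T]\ge\frac{\sigma^2}{2}\sum_i\int F(\bar M_i+\epsilon M)\,d\nu_i-o(1). \tag{12}
$$

Let $\mathcal T_r$ contain the periods $t$ for which $t/T$ lies in phase $r$ at distance more than $|L/T-\bar L|+1/T$ from its ends. Only $o(T)$ periods are left out. For $t\in\mathcal T_r$, the vector $\pi_t(\theta)$ depends only on $\Pi_r\theta$:

- If the phase is open, then $t\le n+L$, so $\tilde I_t^{ij}=I_t$. This arm is a function of rewards whose contexts lie in $\mathcal L_r$.
- If the phase is resolved, then $\Pi_r\theta$ determines the pair $\{i,j\}$. It also determines the law of $H_n^+$, because $\mathcal L^*\subset\mathcal L_r$.

By weak convergence on a compact set, a uniform $t\in\mathcal T_r$ can be coupled with $X\sim P_r$ so that $\mathbb E\|X_t-X\|\to0$. Under this coupling, set $p_r(\theta,x)=\mathbb E[\pi_t(\theta)\mid X=x]$. This is a design, and $\|M_l^p-\bar M_l\|\to0$ uniformly in $\theta$.

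The design $p'=(p+2\epsilon)/(1+2k\epsilon)$ is bounded away from zero. For large $T$,
$$
\bar M_i+\epsilon M\preceq M_i^p+2\epsilon M=(1+2k\epsilon)M_i^{p'}.
$$
So (12) gives $T\,\mathbb E[\Delta_T]\ge C^*/(1+2k\epsilon)-o(1)$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

## C Proofs of the Upper Bound in Proposition 2 and of Proposition 3

Assumption 1 holds throughout this appendix. Let $\xi_{n,i}=\sum_{t\le n}\mathbf 1\{I_t=i\}X_tW_t$.

### C.1 The limiting regret of a sampling rule

**Lemma 4.** *Suppose all $\psi_{t,i}\ge cT^{-1/4}$. Fix $\theta$, and let $t=\lceil uT\rceil$ with $u$ interior to phase $r$. In $\mathbb P_\theta$-probability, the posterior mean and covariance given $H_t$ converge to those of the prior conditioned on $\Pi_r\theta$. With probability tending to one, the posterior covariance of $\Pi_r\theta$ is at most $CT^{-3/4}I$. The same holds for $H_T^+$, with the identity in place of $\Pi_r$.*

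*Proof.* Let $n=(t-L)^+$. For large $T$, the contexts $X_1,\dots,X_n$ lie in $\mathcal L_r$, and the sum of their outer products is at least $c'T$ on $\mathcal L_r$. The martingales $A_{n,i}-\sum_{t'\le n}\psi_{t',i}X_{t'}X_{t'}^\top$ and $\xi_{n,i}$ are $O_P(\sqrt T)$. Hence, with probability tending to one, $A_{n,i}\succeq c''T^{3/4}$ on $\mathcal L_r$.

The likelihood is then that of one Gaussian observation of the projected parameter. In block $i$, this observation has covariance $\sigma^2A_{n,i}^{-1}$ and realized error $A_{n,i}^{-1}\xi_{n,i}=O_P(T^{-1/4})$, with inverses taken on $\mathcal L_r$. This gives the covariance bound. Convergence follows because Gaussian conditioning is continuous in the observation and its covariance, the prior of $\Pi_r\theta$ being nondegenerate on $\mathcal L_r^k$.

For $H_T^+$, take $n=T$ and use $M\succ0$. ∎

**Lemma 5.** *Suppose $m$ converges to a vector whose coordinates $i$ and $j$ are equal and exceed the rest, and suppose $cT^{-1}I\preceq S\preceq CT^{-3/4}I$. Put $\varsigma^2=S_{ii}+S_{jj}-2S_{ij}$ and $z=(m_i-m_j)/\varsigma$. Up to errors smaller than every power of $1/T$,*
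$$
q_{ij}=\frac{\phi(z)}{\varsigma},\qquad q_{ab}=0\ \text{ for other pairs},\qquad G(m,S)-\max_lm_l=\varsigma\big[\phi(z)-|z|\Phi(-|z|)\big].
$$

*Proof.* These formulas are exact if the other arms are deleted. For large $T$, coordinates $i$ and $j$ exceed the rest throughout a ball of fixed radius about $m$. So deletion changes the defining integrals only outside this ball, where the density is at most $(T/c)^{k/2}\exp(-T^{3/4}\|y-m\|^2/(2C))$. ∎

**Lemma 6.** *Let $p$ be a design that is continuous in $x$, with $M_i^p\succ0$ for $\nu_i$-almost every $\theta$. Suppose a sampling rule satisfies:*

1. *All $\psi_{t,i}\ge cT^{-1/4}$, and $\mathbb Q_i[\psi_{t,i}^{-2}]\le C$.*
2. *For $t=\lceil uT\rceil$ with $u$ interior to phase $r$, $\psi_t-p_r(\theta,X_t)\to0$ in $\mathbb Q_{ij}$-measure for every pair.*

*Then $T\,\mathbb E[\Delta_T]\to J(p)$.*

*Proof.* Let $N(m,S)$ be the final posterior of $\mu$, and define
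$$
\chi=\frac{G(m,S)-\max_lm_l}{\sum_{a<b}q_{ab}(m,S)\,s_{ab}^2}.
$$
By (5), $\chi\in[0,1]$. By Lemma 2,
$$
T\,\mathbb E[\Delta_T]=\sum_{i<j}\mathbb Q_{ij}[Ts_{ij}^2\,\chi]. \tag{13}
$$

*Uniform integrability.* Under Assumption 1, the quantities in (7) satisfy $|a_t|\le C/T$ and $\|x_0\|^2_{\Sigma_i}\le C/T$. Fix $\delta>0$, and split both sums in (7) according to whether $\psi_{t,i}\ge\delta$. This gives $Ts_i^2\le C+3U_\ge+3U_<$, where each $U$ is $T$ times the right side of (7), restricted to the corresponding periods and with $x_0$ omitted.

By Azuma's inequality, $U_\ge$ is bounded in $L^2(\mathbb Q_i)$ uniformly in $T$. As in (8),
$$
\mathbb Q_i[U_<]\le C\max_t\mathbb Q_i[\psi_{t,i}^{-1}\mathbf 1\{\psi_{t,i}<\delta\}]\le C'\delta .
$$
So $Ts_i^2$ is uniformly integrable under $\mathbb Q_i$. Hence $Ts_{ij}^2$ is uniformly integrable under $\mathbb Q_{ij}$.

*Convergence of the allocation.* Condition 2 and bounded convergence in $u$ allow us to replace $\psi_t$ by $p_r(\theta,X_t)$ in time averages. The martingale law of large numbers and Assumption 1 then give $A_{T,l}/T\to M_l^p(\theta)$ in $\mathbb Q_{ij}$-measure. It suffices to prove the lemma along a further subsequence of any subsequence. We may thus assume that this convergence holds in $\mathbb P_\theta$-probability for $\nu_{ij}$-almost every $\theta$. Fix such a $\theta$.

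*The limit at a tie.* For any vectors $y_i,y_j$, the variable
$$
\exp\sum_{l\in\{i,j\}}\Big(\sqrt{-1}\,\frac{y_l^\top\xi_{T,l}}{\sqrt T}+\frac{\sigma^2y_l^\top A_{T,l}\,y_l}{2T}\Big)
$$
is bounded and has mean one, by successive conditioning. Hence $\xi_{T,i}/\sqrt T$ and $\xi_{T,j}/\sqrt T$ converge jointly to independent centered Gaussians with covariances $\sigma^2M_i^p$ and $\sigma^2M_j^p$.

The posterior mean $\hat\theta$ satisfies
$$
A_{T,l}(\hat\theta^{(l)}-\theta^{(l)})=\xi_{T,l}-\sigma^2[\Sigma^{-1}(\hat\theta-\bar\theta)]^{(l)},
$$
and the last term is $O_P(1)$ by Lemma 4. By the Schur complement formula, the posterior precision of $(\theta^{(i)},\theta^{(j)})$ is $\sigma^{-2}\operatorname{diag}(A_{T,i},A_{T,j})+O(1)$. Since $\mu_i=\mu_j$ at this $\theta$, we conclude that
$$
Ts_{ij}^2\to\sigma^2\big[F(M_i^p)+F(M_j^p)\big],\qquad z=\frac{m_i-m_j}{s_{ij}}\Rightarrow N(0,1).
$$

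Lemmas 4 and 5 give $\chi=1-|z|\Phi(-|z|)/\phi(z)+o_P(1)$. Therefore
$$
\mathbb E_\theta[\chi]\to1-2\int_0^\infty z\,\Phi(-z)\,dz=\frac12 .
$$
By uniform integrability, (13) converges to $J(p)$. ∎

### C.2 Completing the proof of Proposition 2

Take a design $p$ with all entries at least $\epsilon>0$. Among such designs, $J$ is continuous under convergence of each $p_r$ in $L^1((\sum_i\nu_i)\otimes P_r)$.

Approximate $p_r$ in this norm by a Lipschitz function of $(\Pi_r\theta,x)$, and project its values onto the convex set of probability vectors with entries at least $\epsilon$. This shows that $C^*$ is also the infimum over Lipschitz designs bounded away from zero.

For such a design, use $\psi_t=p_r(\mathbb E[\theta\mid H_t],X_t)$ in phase $r$. Condition 1 of Lemma 6 is immediate, and condition 2 follows from Lemma 4. So $T\,\mathbb E[\Delta_T]\to J(p)$, which can be made arbitrarily close to $C^*$. ∎

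### C.3 Proof of Proposition 3

**The limit under DNS.** Condition 1 of Lemma 6 follows from (2) and Lemma 3. We check condition 2 with $p=p^\circ$.

In an open phase, Lemmas 1 and 4 give $q_i^t\to\bar q_{r,i}(\theta)>0$. Hence $\psi_t\to p_r^\circ$.

In a resolved phase, Lemmas 4 and 5 show that under $\mathbb Q_{ij}$, $q_{ab}^t\to0$ for every pair other than $\{i,j\}$. By Lemma 2, for every $\delta>0$,
$$
\mathbb Q_{ij}(q_{ij}^t\le\delta)=\mathbb E[q_{ij}^t\mathbf 1\{q_{ij}^t\le\delta\}]\le\delta .
$$
So $\psi_{t,i}$ and $\psi_{t,j}$ both tend to $1/2$ in $\mathbb Q_{ij}$-measure. Lemma 6 now gives $T\,\mathbb E[\Delta_T]\to J(p^\circ)$.

**Evaluating the program.** For any probability vector $f(\theta)$ that depends only on $\Pi_r\theta$,
$$
\sum_i\int\frac{f_i}{(p_{r,i}^\circ)^2}\,d\nu_i\le\kappa_r,\qquad\text{with equality when }f=p_r^\circ. \tag{14}
$$
In an open phase, $(\Pi_r\theta,\mu)$ has a joint density. By Fubini's theorem, the left side is $\mathbb E\sum_i\bar q_{r,i}f_i/(p_{r,i}^\circ)^2=\kappa_r$. In a resolved phase, the left side is $4\sum_{i<j}\int(f_i+f_j)\,d\nu_{ij}$, and (14) follows from $f_i+f_j\le1$.

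We use $F(A)=\max_y(2y^\top X_{\rm pop}-y^\top Ay)$. Since $X_{\rm pop}=Mh$,
$$
2y^\top X_{\rm pop}-y^\top M_i^p\,y=\sum_r\lambda_r\int\big(2\langle y,x\rangle\langle h,x\rangle-p_{r,i}\langle y,x\rangle^2\big)P_r(dx). \tag{15}
$$
For $p=p^\circ$, maximizing the integrand pointwise gives $F(M_i^{p^\circ})\le\sum_rw_r/p_{r,i}^\circ$. By (14), $J(p^\circ)\le\frac{\sigma^2}2\sum_rw_r\kappa_r$.

Now suppose the pattern is separated. The vector $p_r^\circ(\theta)$ is the same for all phases of a stage. So for $\nu_i$-almost every $\theta$ there is a $y$ with $\langle y,x\rangle=\langle h,x\rangle/p_{r,i}^\circ$ for all $r$ and all $x\in\operatorname{supp}P_r$. For any design $p$ bounded away from zero, this choice in (15) gives
$$
F(M_i^p)\ge\sum_{r:\,w_r>0}w_r\Big(\frac{2}{p_{r,i}^\circ}-\frac{f_{r,i}}{(p_{r,i}^\circ)^2}\Big),\qquad f_{r,i}=\frac{\lambda_r}{w_r}\int p_{r,i}\langle h,x\rangle^2P_r(dx).
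$$
Each $f_r$ is a probability vector that depends only on $\Pi_r\theta$. By (14), $J(p)\ge\frac{\sigma^2}2\sum_rw_r\kappa_r$, so the same bound holds for $C^*$. Proposition 2 gives $C^*\le J(p^\circ)$, and the three quantities are therefore equal. ∎

## D Proof of Proposition 4

Here $c$ is the sampling cost. Fix $\theta$. Since $\psi_t$ does not depend on $X_t$, both $A_{t,i}-\sum_{n\le t}\psi_{n,i}M$ and $\xi_{t,i}$ are martingales with sub-Gaussian increments. Let $N$ be the last $t$ at which one of them has norm above $t^{5/8}$, with $N=0$ if there is none. Azuma's inequality gives $\mathbb E_\theta N<\infty$.

For $t>N+t_0$, where $t_0$ is deterministic, the first term of (2) ensures $A_{t-1,i}\succeq t^{3/4}I/C$. The posterior mean of $\mu$ is then within $Ct^{-1/8}$ of the truth, and its covariance lies between $I/(Ct)$ and $Ct^{-3/4}I$.

The true $\mu$ is at positive distance from every tie face. The density bound in the proof of Lemma 5 therefore makes each $q_i^t$ smaller than every power of $1/t$. By (2) and the continuity of $p^*$, the distance $\|\psi_t-p^*(\mu)\|$ is bounded for these $t$ by a deterministic sequence tending to zero. Hence
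$$
\|A_{t,i}/t-p_i^*(\mu)M\|\le CN/t+o(1),
$$
where the $o(1)$ term is deterministic.

For each small $\epsilon>0$, it follows that all the leader's squared z-scores exceed $2t(\Gamma_\theta^{-1}-\epsilon)$ once $t\ge C_\epsilon(1+N)$. Comparing with the stopping threshold gives
$$
\mathbb E_\theta\tau\le C_\epsilon(1+\mathbb E_\theta N)+\frac{(1+o(1))\log(1/c)}{\Gamma_\theta^{-1}-\epsilon}.
$$

Proposition 6 of Qin and Russo [2022] states that this stopping rule has $\mathbb E_\theta[\Delta_\tau\mathbf 1\{\tau<\infty\}]=O(c)$. The only property of the sampling rule that its proof uses is that $I_t$ is independent of $X_t$ given the past, which holds for DNS. Combining the two bounds and letting $\epsilon\to0$ proves the result. ∎

## E Proof of Proposition 5

### E.1 Part (a)

Constants here are absolute. Let $\Lambda=\log(es^2/V)\ge1$ and $\delta=e^{-2\Lambda}$. Fix $i$, and let $\tau$ be the first $t$ with $\alpha_{t,i}<\delta$.

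By (4) and Cauchy–Schwarz, $q_i^t\operatorname{Var}(\mu_i\mid H_t)\le s\sqrt{\alpha_{t,i}}$. In particular, $q_i^0\le1/s$. Posterior variances decrease with time, so applying Lemma 2 on each event $\{\tau=t\}$ gives
$$
\mathbb Q_i[s_i^2\mathbf 1\{\tau\le T\}]\le s\sqrt\delta\le V/s .
$$
On $\{\tau>T\}$, we may restrict the sums in (7) to $t<\tau$. The argument for (8), together with (3), gives
$$
\mathbb Q_i[s_i^2\mathbf 1\{\tau>T\}]\le(1+\rho)V\Big(\frac1s+2\max_t\sum_{j\ne i}\mathbb E\Big[\frac{q_{ij}^t}{\alpha_{t,i}}\mathbf 1\{\alpha_{t,i}\ge\delta\}\Big]\Big).
$$

Given $H_t$, write $D=\mu_i-\mu_j\sim N(z\varsigma,\varsigma^2)$, and note that $\varsigma^2\ge V$. By independence, the probability that arm $i$ beats all arms other than $j$, given $D=y$, is nondecreasing in $y$. Hence
$$
\frac{q_{ij}^t}{\alpha_{t,i}}\le\frac{\phi(z)}{\varsigma\,\Phi(z)}.
$$
If $\alpha_{t,i}\ge\delta$, then $\Phi(z)\ge\delta$ and so $z\ge-2\sqrt\Lambda$. The standard Mills ratio bound then gives $(|z|+2)\phi(z)/\Phi(z)\le C\Lambda$. By Jensen's inequality,
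$$
\frac{q_{ij}^t}{\alpha_{t,i}}\mathbf 1\{\alpha_{t,i}\ge\delta\}\le\frac{C\Lambda}{\varsigma(|z|+2)}\le C\Lambda\,\mathbb E\Big[\frac1{|D|+\sqrt V}\,\Big|\,H_t\Big].
$$
The prior density of $D$ is at most $1/s$, so $\mathbb E[(|D|+\sqrt V)^{-1}]\le C\Lambda/s$. Summing over $i$ and $j$ in (6) proves (a). ∎

### E.2 Part (b)

Here $F(M)=1$ and $\sum_iq_i^0\le\sqrt{2\log3}$. The constant of a uniform RCT is therefore at most $\frac32\sqrt{2\log3}<3$. By Proposition 3, the same is true of DNS.

Write $\mu_i=\zeta_i+\zeta_i'$, where $\zeta_i=\theta_1^{(i)}/2\sim N(0,1)$ and $\zeta_i'\sim N(0,\eta^2)$. The behavior of DTS on the first day does not depend on $T$, so we view that day as one infinite sequence.

Along this sequence, the posterior means of the $\mu_i$ converge almost surely. Their variances converge to limits of at least $\eta^2$. So $\alpha_t$ has a strictly positive limit, and by (3) every arm is played infinitely often. The posterior of $\mu$ therefore converges to $N(\zeta,\eta^2I)$. Let $\bar\alpha$ and $\bar q$ refer to this limit.

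Let $N_3$ count the plays of arm 3 on the first day. By (3) and the martingale strong law,
$$
\limsup_{n\to\infty}\frac{N_3}{n}\le\frac{\bar\alpha_3}{1-\max_j\bar\alpha_j}.
$$
At the end of that day, the posterior of $\zeta$ is $N(m,\operatorname{diag}v)$ with $v_3=1/(1+4N_3)$.

Revealing $\zeta'$ exactly can only improve the final selection, and it makes the second day's rewards uninformative. Also, $\partial G/\partial S_{ii}=\frac12\partial^2G/\partial m_i^2=q_i/2$. Hence
$$
\mathbb E[\Delta_T]\ge\mathbb E\big[G(m,\eta^2I+\operatorname{diag}v)-G(m,\eta^2I)\big]\ge\frac12\,\mathbb E\Big[v_3\int_0^1q_3(m,\eta^2I+a\operatorname{diag}v)\,da\Big].
$$
Fatou's lemma gives
$$
\liminf_{T\to\infty}T\,\mathbb E[\Delta_T]\ge\frac14\,\mathbb E\Big[\big(1-\max_j\bar\alpha_j\big)\frac{\bar q_3}{\bar\alpha_3}\Big].
$$

Consider the event $\{|\zeta_1-\zeta_2|\le\eta,\ \zeta_3\le\zeta_1-1\}$. Its probability is at least an absolute constant times $\eta$. On this event, $\max_j\bar\alpha_j\le\Phi(1/\sqrt2)$, and $I^*=3$ forces $\zeta_3'-\zeta_1'\ge1$. By (4),
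$$
\bar\alpha_3\le\mathbb E\big[(\zeta_3'-\zeta_1')\mathbf 1\{I^*=3\}\mid\zeta\big]=\eta^2(\bar q_3+\bar q_{13})\le2\eta^2\bar q_3 .
$$
So the integrand is at least an absolute constant times $\eta^{-2}$ on this event, and the lower limit is at least $c_0/\eta$. ∎
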